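# Networked Bandits with Unobserved Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a networked bandit, selecting a user earns the payoffs of that user's whole neighborhood, and the learner is assumed to see each of them. We ask what happens when it sees only some, for instance only the payoff of the selected user. For disjoint linear payoffs, we determine the minimax regret for every sequence of networks, every pattern of visibility and every horizon. The result is tight up to logarithmic factors and an additive term that depends only polylogarithmically on the horizon. One algorithm attains it without knowing the future networks. When only the selected user is observed, a static network allows $\sqrt T$ regret exactly when it is a disjoint union of cliques. On vertex-transitive networks that are not too dense, the long-run regret in dimension $d$ is $\tilde\Theta((d\,o)^{1/3}T^{2/3})$, where $o>0$ is the number of open triads.

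**General Terms:** Algorithms, Theory

**Keywords:** Networked bandits; partial monitoring; dynamic networks; minimax regret

## 1. INTRODUCTION

A bandit learner repeatedly selects an arm, and the selection determines both what it earns and what it learns. In the classical problem these are the same number. Fang and Tao [11] placed $K$ arms in a changing social network, where a message promoted to one user also reaches that user's relations. Earning and learning still coincide in their model, since every invoked user both pays and reports. They give a regret bound of order $dK\sqrt T$, up to logarithms.

In a real campaign the two sets differ. An advertiser sees the response of the customer it contacted, but often not the responses of that customer's friends. A platform may trace a cascade for one step although it runs for three. Learning the value of a good arm may then require selecting its neighbors, whose own neighborhoods may be poor. The cost of doing so depends on the shape of the network and changes with it.

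This leads to our question: *for a given sequence of networks, how much regret is unavoidable when some of the invoked payoffs are not observed?*

We make three contributions. First, we define an explicit quantity $\Psi_d$ of the network sequence and give an algorithm, PricedBandits, with regret $\tilde O(\Psi_d)$ plus a burn-in term. Second, we prove a matching lower bound for every sequence, even against learners that are shown all the networks in advance. Third, we evaluate $\Psi_d$ in several cases. The table gives rates on static networks for large $T$, without logarithms.

| Earned | Observed | Network | Minimax regret |
|---|---|---|---|
| neighborhood | selected arm | vertex-transitive, $o>0$ open triads, neighborhoods of size at most $K/4$ | $(d\,o)^{1/3}T^{2/3}$ |
| neighborhood | selected arm | one star | $(dK^2)^{1/3}T^{2/3}$ |
| neighborhood | selected arm | two equal stars | $(dK^3)^{1/3}T^{2/3}$ |
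| radius $r_1$ | radius $r_0<r_1$ | long ring | $\left(\frac{dKr_1(r_1-r_0)}{r_0+1}\right)^{1/3}T^{2/3}$ |
| selected arm | feedback graph | $m>0$ weakly observable arms | $(dm)^{1/3}T^{2/3}$ |

## 2. RELATED WORK

When every invoked payoff is observed, the networked bandit [11, 18] is a combinatorial semi-bandit. Kveton et al. [15] gave tight bounds for semi-bandits, Zhou et al. [19] gave bounds that adapt to the noise covariance, and Qin and Zhang [17] treated contexts with general function classes. In all these works, selecting an action is enough to estimate its value.

Bandits with side observations [16] let an arm reveal other arms while earning only its own payoff. Alon et al. [2] showed that weakly observable feedback graphs have regret $\tilde\Theta(\delta^{1/3}T^{2/3})$, where $\delta$ is the weak domination number. Chen et al. [6] refined this through the duality of fractional covering and packing. Buccapatnam et al. [5] also explore through a covering program. Kocák and Carpentier [14] described how the regret depends jointly on the graph and the horizon. Our prices are packing variables of this kind, extended to payoffs that are sums over changing neighborhoods.

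Our problem is a linear partial monitoring game, and the closest general results come from that field. Bartók et al. [4] and Kirschner et al. [13] showed that local observability separates $\sqrt T$ from $T^{2/3}$, so the two exponents are expected. The $T^{2/3}$ guarantee of [13] involves an alignment constant and the power $2/3$ of the parameter dimension, here $Kd$. Its lower bound matches only the exponent of $T$. The general bounds of Foster et al. [12] leave a gap that depends on the complexity of estimation, which here is polynomial in $Kd$. For networked bandits, we close these gaps on each individual network sequence. We know of no earlier characterization of this kind, even for a static network in which only the selected arm is observed.

We borrow the layered elimination scheme of Auer [3] and Chu et al. [7], and the elliptical potential lemma [1]. Our exploration rule maximizes a weighted sum of logarithms, in the manner of Eisenberg and Gale [9]. Reading its multipliers as prices of public goods follows Fain et al. [10]. Lower bounds from product priors are standard for linear bandits [8].

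## 3. NETWORKED BANDITS WITH UNOBSERVED PAYOFFS

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$, each arm $s$ has a set $N_t(s)$ of *invoked* arms and a set $O_t(s)$ of *observed* arms. We assume that $|N_t(s)|\le\Delta$ for some $1\le\Delta\le K$, and that in each round every arm belongs to some $O_t(s)$. The sets are otherwise arbitrary. The feedback of [11] is the case $O_t=N_t$.

The learner sees these sets and contexts $x_{i,t}\in\mathbb R^d$, and selects an arm $s_t$. It earns $\sum_{i\in N_t(s_t)}y_{i,t}$ but sees only $\{y_{i,t}:i\in O_t(s_t)\}$. The payoffs are

$$y_{i,t}=x_{i,t}^\top w_i+\epsilon_{i,t},\qquad \|x_{i,t}\|\le1,\quad\|w_i\|\le1,$$

where the $w_i$ are unknown. Networks and contexts are fixed before play, and the noise variables are independent and 1-sub-Gaussian. These assumptions are stronger than the martingale assumption in [11].

For a vector $\mu$ write $\mu(S)=\sum_{i\in S}\mu_i$, and let

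$$\mathrm{gap}_t^\mu(s)=\max_a\mu(N_t(a))-\mu(N_t(s)).$$

We write $\mathrm{gap}_t$ when $\mu$ is the true mean vector $(x_{i,t}^\top w_i)_i$. The regret is $\mathcal R_T=\mathbb E\sum_t\mathrm{gap}_t(s_t)$. As in the analysis of [11], it is measured against the best arm of each round.

Fix the sequence $(N_t,O_t)_{t\le T}$. The *minimax regret* $\mathcal R_T^*$ is the infimum, over learners that know this sequence, of the supremum of $\mathcal R_T$ over contexts, coefficients and noise laws. Throughout, $\iota=\log(2KdT)$, $C$ denotes an absolute constant, and $\triangle$ is symmetric difference.

DEFINITION 1. A *contest* in round $t$ consists of

- a vector $\mu\in[-1,1]^K$ and arms $a,b$ with $\mathrm{gap}^\mu_t(a)=\mathrm{gap}^\mu_t(b)=0$;
- *prices* $c\in[0,2\Delta]^K$ that vanish outside $N_t(a)\triangle N_t(b)$;
- *weights* $u\in\mathbb R_{\ge0}^K$ with $\|u\|_2\le1$.

Its *overcharge* is $\rho=\max_s\{c(O_t(s))-\mathrm{gap}^\mu_t(s)\}\ge0$. A *plan* assigns a finitely supported random contest to each round. For a plan, put

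$$U_i=\sum_t\mathbb E\big[u_{i,t}\sqrt{c_{i,t}}\big],\qquad F=\sum_iU_i^{2/3},\qquad B=\sum_t\mathbb E\rho_t .$$

The complexity of the network sequence is

$$\Psi_d=\sup_{\text{plans}}\big(d^{1/3}F-B\big).\tag{1}$$

Informally, a contest is a tie that can be decided only by the arms in $N_t(a)\triangle N_t(b)$. The prices divide the loss from selecting $s$ among the arms that $s$ reveals. Spending $n$ on information about arm $i$ leaves a decision loss of about $U_i\sqrt{d/n}$, and the two losses balance at $d^{1/3}U_i^{2/3}$. The overcharge accounts for the limit of one selection per round, which applies even to free information.

## 4. ALGORITHM

The algorithm has $L=\lceil\log_2(\Delta T)\rceil$ layers, with accuracies $\theta_\ell=2^{1-\ell}\Delta$. Each layer keeps its own records. From the records of arm $i$ in layer $\ell$ we form

$$V_i^\ell=\Delta^{-1}I+\sum xx^\top,\qquad\hat w_i^\ell=(V_i^\ell)^{-1}\sum xy .$$

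In round $t$ and layer $\ell$, let $\hat g(s)=\sum_{i\in N_t(s)}x_{i,t}^\top\hat w_i^\ell$ and $\omega_i=\|x_{i,t}\|_{(V_i^\ell)^{-1}}$. Set $\beta=\sqrt2+\sqrt{2\log(2\Delta K^2LT^2)}$.

A round descends through the layers until two surviving arms cannot be compared accurately. It then spends a budget of $\theta_\ell$ on information about the arms that separate them. The layer at which an arm was eliminated estimates the cost of selecting it.

**Algorithm 1** PricedBandits, round $t$

1. Set $A_1=[K]$. For $\ell=1,\dots,L$, perform steps 2–4.
2. Choose $a,b\in A_\ell$ maximizing $W^2=\sum_{i\in N_t(a)\triangle N_t(b)}\omega_i^2$.
3. If $\beta W\le\theta_\ell$, set $A_{\ell+1}=\{s\in A_\ell:\hat g(s)\ge\max_{A_\ell}\hat g-2\theta_\ell\}$ and go to the next layer.
4. Otherwise the round *stops at layer $\ell$*, as follows.
   - Set $u_i=\omega_i/W$ on $N_t(a)\triangle N_t(b)$, and $u_i=0$ elsewhere.
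   - Set $h(s)=\theta_k$, where $k\le\ell$ is the largest index with $s\in A_k$.
   - Find $p\ge0$ maximizing $\sum_{i:u_i>0}u_i^2\log q_i$, where $q_i=\sum_{s:\,i\in O_t(s)}p_s$, subject to $\sum_sp_sh(s)\le\theta_\ell$.
   - With probability $p_s$, select $s$ and record its observations in layer $\ell$ only. With the remaining probability, select $a$ and record nothing.
5. If the round never stops, select any arm of $A_{L+1}$ and record nothing.

Since $h\ge\theta_\ell$, we have $\sum_sp_s\le1$. Each round solves at most one concave program in $K$ variables, and its solution supplies prices.

LEMMA 1. *In a round that stops at layer $\ell$, let $c_i=\theta_\ell u_i^2/q_i$ if $u_i>0$, and $c_i=0$ otherwise. Then $c(O_t(s))\le h(s)$ for every $s$. In particular, $c_i\le\Delta$.*

PROOF. The point with mass $\theta_\ell/h(s)$ on $s$ alone is feasible. The derivative of the objective from $p$ toward this point is $c(O_t(s))/h(s)-\sum_iu_i^2$. It is nonpositive, and $\sum_iu_i^2=1$. □

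Let $\mathcal T_\ell$ be the set of rounds that stop at layer $\ell$. Put $\Lambda=4d\log(1+\Delta T)+2\log(\Delta KLT)$.

LEMMA 2. *With probability at least $1-2/(\Delta T)$, the following hold for all rounds, layers and arms.*

*(a) If $s\in A_\ell$, then $\mathrm{gap}_t(s)\le6\theta_\ell$. If $s$ is eliminated at layer $\ell$, then $\mathrm{gap}_t(s)>\theta_\ell$.*

*(b) $\sum_{t\in\mathcal T_\ell}q_{i,t}\min(1,\omega_{i,t}^2)\le\Lambda$.*

PROOF. (a) Give each layer an independent copy of the noise, to be used in the rounds that stop there. The stopping layer is determined before the noise of the round is seen, so this does not change the law of the process. By induction on $\ell$, the set of pairs $(i,t)$ recorded in layer $\ell$ is a function of the algorithm's coins and the copies for layers $1,\dots,\ell-1$. Condition on these.

For any arms $a,b$, the error of $\hat g(a)-\hat g(b)$ is

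$$\sum_{i\in D}\pm\,x_{i,t}^\top(V_i^\ell)^{-1}\Big(\sum x\epsilon-\Delta^{-1}w_i\Big),\qquad D=N_t(a)\triangle N_t(b).$$

Write $W_D^2=\sum_{i\in D}\omega_i^2$. The terms in $w_i$ total at most $\sum_{i\in D}\omega_i/\sqrt\Delta\le\sqrt2W_D$ in absolute value. The noise part is $W_D$-sub-Gaussian. By a union bound, all these errors are at most $\beta W_D$ in absolute value, except with probability $1/(\Delta T)$.

On this event, whenever step 3 eliminates, all differences within $A_\ell$ are accurate to $\theta_\ell$. So an optimal arm survives, eliminated arms have gap above $\theta_\ell$, and survivors have gap at most $3\theta_\ell=6\theta_{\ell+1}$. For $\ell=1$, use $\mathrm{gap}_t\le2\Delta$.

(b) Let $X_t=\min(1,\omega_{i,t}^2)$ if arm $i$ is recorded in layer $\ell$ in round $t$, and $X_t=0$ otherwise. A record multiplies $\det V_i^\ell$ by $1+\omega_{i,t}^2$, and $\min(1,z)\le2\log(1+z)$. Hence $\sum_tX_t\le2d\log(1+\Delta T)$.

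Let $\bar X_t$ be the conditional mean of $X_t$ given the past. Since $X_t\in[0,1]$, the process $\exp\sum_t(\bar X_t/2-X_t)$ is a supermartingale. Markov's inequality and a union bound over $i$ and $\ell$ give (b), except with probability $1/(\Delta T)$. □

## 5. REGRET ANALYSIS

The algorithm explores at near ties, whereas Definition 1 allows only exact ties. The next lemma converts one into the other. Its loss is logarithmic because a network offers only $K$ neighborhoods. We drop the index $t$ and put $\kappa=4(\lceil4\log K\rceil+1)$.

LEMMA 3. *Let $\mu\in[-1,1]^K$, let $a,b$ have $\mathrm{gap}^\mu$ at most $\gamma\le1$, and let $\pi$ be a probability vector supported on $N(a)\triangle N(b)$. Then there are $\mu'\in[-1,1]^K$ and arms $a',b'$ with $\mathrm{gap}^{\mu'}(a')=\mathrm{gap}^{\mu'}(b')=0$ such that*

$$\pi\big(N(a')\triangle N(b')\big)\ge1/\kappa,\qquad 2\,\mathrm{gap}^{\mu'}(s)\ge\mathrm{gap}^\mu(s)-\gamma\quad\text{for all }s.$$

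PROOF. The function $\mathrm{dist}(s,s')=\pi(N(s)\triangle N(s'))$ satisfies the triangle inequality. Let $a^*$ be optimal for $\mu$. After exchanging $a$ and $b$ if necessary, $\mathrm{dist}(a^*,b)\ge1/2$.

Call $s$ *far* if $\mathrm{dist}(s,b)\ge1/4$. Draw $k=\lceil4\log K\rceil$ arms independently from $\pi$. Since $K(3/4)^k<1$, some outcome $S$ meets $N(s)\triangle N(b)$ for every far $s$. For $z\in[0,\gamma]^S$, define

$$f_z(s)=\mu(N(s))-\sum_{j\in S}z_j\mathbf 1\{j\in N(s)\triangle N(b)\}.$$

Up to a constant, $f_z(s)=2\mu'(N(s))$, where $2\mu'_j=\mu_j\pm z_j$ on $S$ and $2\mu'_j=\mu_j$ elsewhere. Thus $\mu'\in[-1,1]^K$. Also $f_z(s)\le\mu(N(s))$ and $f_z(b)\ge\mu(N(a^*))-\gamma$. So the claimed inequality for the gaps holds for every $z$.

Start from $z=0$ with maximizer $a^*$, and raise the coordinates of $z$ to $\gamma$ one at a time. While one coordinate rises, some values stay fixed and all the others fall at the same rate. The maximizer therefore needs to change at most once per coordinate, at a point where the old and new maximizers tie.

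If the final maximizer is far, its value is at most $\mu(N(a^*))-\gamma\le f_z(b)$. It then ties with $b$, and we change to $b$. In at most $k+1$ ties we have moved from $a^*$ to an arm that is not far, a distance of at least $1/4$. One of these ties spans distance at least $1/\kappa$. □

THEOREM 1. *For every network sequence, PricedBandits satisfies*

$$\mathcal R_T\le C\iota^{7/2}\,\Psi_d+C\iota^3dK\Delta^2 .$$

PROOF. The complement of the event in Lemma 2 contributes at most 4 to the regret, so we work on that event. In a round that stops at layer $\ell$, part (a) gives

$$\mathrm{gap}_t(s)\le6h(s),\qquad h(s)\le\mathrm{gap}_t(s)+\theta_\ell.\tag{2}$$

The conditional expected gap of such a round is at most $6\sum_sp_sh(s)+6\theta_\ell\le12\theta_\ell$. Rounds that never stop cost at most $6\theta_{L+1}T\le6$ in total. It remains to bound $\theta n$, where $\theta=\theta_\ell$ and $n=|\mathcal T_\ell|$.

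In these rounds $q_i=\theta u_i^2/c_i$ and $\omega_i=u_iW$ whenever $u_i>0$, and $W>\theta/\beta$. Omitting terms with $u_{i,t}=0$, Lemma 2(b) yields

$$\theta\min(1,\theta^2/\beta^2)\sum_{t\in\mathcal T_\ell}\frac{u_{i,t}^4}{c_{i,t}}\le\Lambda\qquad\text{for every }i.\tag{3}$$

*Case $\theta>1/6$.* Sum (3) over $i$, using $c_{i,t}\le\Delta$ and $\sum_iu_{i,t}^4\ge1/(2\Delta)$. This gives $\theta n\le72\beta^2\Lambda K\Delta^2$.

*Case $\theta\le1/6$.* In each round of $\mathcal T_\ell$, apply Lemma 3 to the true means and the pair from step 2, with $\gamma=6\theta$ and $\pi_i=u_{i,t}^2$. Let $D_t=N_t(a'_t)\triangle N_t(b'_t)$ be the resulting set. Since $u^2=(u^4/c)^{1/3}(u\sqrt c)^{2/3}$, Hölder's inequality and (3) give

$$\frac n\kappa\le\sum_i\sum_{t:\,i\in D_t}u_{i,t}^2\le\frac{(\beta^2\Lambda)^{1/3}}{\theta}\sum_i\Big(\sum_{t:\,i\in D_t}u_{i,t}\sqrt{c_{i,t}}\Big)^{2/3}.\tag{4}$$

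For $\zeta\in(0,1]$, form a deterministic plan. In round $t\in\mathcal T_\ell$, use $\mu'_t,a'_t,b'_t,u_t$ and the prices $\zeta c_t/2$ restricted to $D_t$. In all other rounds use zero prices. By Lemma 1, (2) and Lemma 3,

$$\tfrac\zeta2\,c_t(O_t(s))\le\tfrac\zeta2\big(2\,\mathrm{gap}_t^{\mu'_t}(s)+7\theta\big).$$

So each overcharge is at most $4\zeta\theta$. With $A=\kappa(2\beta^2\Lambda/d)^{1/3}\ge1$, (1) and (4) give

$$\Psi_d\ge\theta n\,\big(\zeta^{1/3}/A-4\zeta\big).$$

Taking $\zeta=(8A)^{-3/2}$ yields $\theta n\le(8A)^{3/2}\Psi_d/4\le C\iota^{5/2}\Psi_d$. Summing both cases over the $L\le C\iota$ layers completes the proof. □

For the converse, we turn any plan into a hard instance. The informative part of each context is scaled by the square root of its price. Every observation then carries information in proportion to what it costs.

THEOREM 2. *For every network sequence and every $d\ge2$,*

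$$\mathcal R_T^*\ge\frac{\Psi_d}{120\sqrt{1+\log K}}-C\iota\,d^2K\Delta .$$

PROOF. Put $d'=d-1$, $G=1+\log K$ and $\bar\tau=1/(\Delta d\iota)$. We prove the bound with $\Psi_d$ replaced by the value $d^{1/3}F-B$ of an arbitrary plan. We may assume that $d^{1/3}F\ge\max(B,\,2Kd/\bar\tau)$, since otherwise the claim is trivial.

*Step 1: choosing prior variances.* For $\tau\in(0,\bar\tau]^K$, let

$$\sigma_t=\Big(\sum_i\tau_ic_{i,t}\Big)^{1/2},\qquad\Sigma=\sum_t\mathbb E\sigma_t,\qquad H(\tau)=\Sigma+\sum_i\frac{d'}{2\tau_i}.$$

The function $H$ tends to infinity as any $\tau_i\to0$, so it has a minimizer. Fix one. With the convention $0/0=0$, first-order optimality gives

$$\sum_t\mathbb E[c_{i,t}/\sigma_t]\le d'/\tau_i^2,\quad\text{with equality if }\tau_i<\bar\tau.\tag{5}$$

Multiplying the equalities by $\tau_i$ and summing shows that $\Sigma\ge\sum_{i:\tau_i<\bar\tau}d'/\tau_i$. Hence $H\le\frac32\Sigma+Kd/(2\bar\tau)$.

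On the other hand, $\sigma_t\ge\sum_iu_{i,t}\sqrt{\tau_ic_{i,t}}$ by Cauchy–Schwarz. The AM–GM inequality then gives

$$H\ge\sum_i\Big(U_i\sqrt{\tau_i}+\frac{d'}{2\tau_i}\Big)\ge\frac32(d')^{1/3}F .$$

Since $(d')^{1/3}\ge\frac34d^{1/3}$, our assumption on $F$ implies

$$\Sigma\ge(d')^{1/3}F-\frac{Kd}{3\bar\tau}\ge\frac12d^{1/3}F\ge\frac B2.\tag{6}$$

*Step 2: the instance.* Let $\eta=1/(25G)$. Draw independent $z_{i,k}\sim\mathcal N(0,\eta\tau_i)$ for $1\le k\le d'$. Independently for each round, draw its contest $(\mu_t,a_t,b_t,c_t,u_t)$ and a uniform $k_t\in[d']$. In an orthonormal basis $e_0,\dots,e_{d'}$, set

$$x_{i,t}=\frac{\mu_{i,t}e_0+\sqrt{c_{i,t}/(2\Delta)}\,e_{k_t}}{\sqrt2},\qquad w_i=\frac{e_0+\sqrt{2\Delta}\sum_kz_{i,k}e_k}{\sqrt2}.$$

Then $\|x_{i,t}\|\le1$ and $2x_{i,t}^\top w_i=\mu_{i,t}+\sqrt{c_{i,t}}\,z_{i,k_t}$. The noise is standard Gaussian. We reveal the contest and $k_t$ at the start of round $t$, which can only help the learner.

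Let $Z_t(s)=\sum_{i\in N_t(s)}\sqrt{c_{i,t}}\,z_{i,k_t}$. Because $a_t$ and $b_t$ are both optimal for $\mu_t$,

$$2\,\mathrm{gap}_t(s_t)\ge\max\{Z_t(a_t),Z_t(b_t)\}+\mathrm{gap}_t^{\mu_t}(s_t)-Z_t(s_t).$$

Given the contest, $Z_t(a_t)-Z_t(b_t)$ is centered Gaussian with variance $\eta\sigma_t^2$. Write $P=\mathbb E\sum_t\mathrm{gap}_t^{\mu_t}(s_t)$. The regret $\bar{\mathcal R}$, averaged over the instance, therefore satisfies

$$2\bar{\mathcal R}\ge\sqrt{\eta/(2\pi)}\;\Sigma+P-\sum_t\mathbb EZ_t(s_t).\tag{7}$$

*Step 3: what the learner can gain.* Before each round, the posterior of $z$ is a product of Gaussians. Observing arm $i$ in round $t$ adds $c_{i,t}/4$ to the precision of $z_{i,k_t}$. Let $v_{i,k,t}$ be the prior variance of $z_{i,k}$ minus its posterior variance before round $t$. It is at most $(\eta\tau_i)^2$ times the added precision. Thus, with $I_i=\sum_tc_{i,t}\mathbf 1\{i\in O_t(s_t)\}$,

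$$\sum_kv_{i,k,t}\le\frac{\eta^2\tau_i^2I_i}4,\qquad\sum_i\mathbb EI_i=\mathbb E\sum_tc_t(O_t(s_t))\le P+B.\tag{8}$$

Let $\hat Z_t(s)$ be the posterior mean of $Z_t(s)$ before the selection in round $t$. Then $\mathbb EZ_t(s_t)\le\mathbb E\max_s\hat Z_t(s)$.

Condition on $k_t$ and the contest of round $t$, which are independent of $z$ and of the past. For fixed $s$, the successive posterior means of $Z_t(s)$ form a martingale that starts at zero and has conditionally Gaussian increments. Their conditional variances sum to at most $Q_t=\sum_ic_{i,t}v_{i,k_t,t}$. Hence $\mathbb E\exp(\lambda\hat Z_t(s)-\lambda^2Q_t/2)\le1$ for every $\lambda>0$. Summing over $s$ and using Jensen's inequality gives, still conditionally,

$$\mathbb E\max_s\hat Z_t(s)\le\frac{\log K}\lambda+\frac\lambda2\,\mathbb EQ_t.$$

Take $\lambda=\xi/\sigma_t$ with $\xi=50G^{3/2}$. Contests with $\sigma_t=0$ contribute nothing. Now remove the conditioning. Independence, (5) and (8) give

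$$\sum_t\mathbb E\frac{Q_t}{\sigma_t}=\sum_{t,i}\mathbb E\Big[\frac{c_{i,t}}{\sigma_t}\Big]\frac1{d'}\sum_k\mathbb Ev_{i,k,t}\le\frac{\eta^2}4(P+B).$$

Using $B\le2\Sigma$ from (6), we obtain

$$\sum_t\mathbb EZ_t(s_t)\le\frac{\Sigma\log K}\xi+\frac{\xi\eta^2}8(P+2\Sigma)\le P+\frac{0.04\,\Sigma}{\sqrt G}.$$

Since $\sqrt{\eta/(2\pi)}\ge0.079/\sqrt G$, (6) and (7) yield

$$\bar{\mathcal R}\ge\frac{\Sigma}{60\sqrt G}\ge\frac{d^{1/3}F}{120\sqrt G}.$$

*Step 4: the norm constraint.* If $|z_{i,k}|\le(2\Delta d)^{-1/2}$ for all $i,k$, then $\|w_i\|\le1$ for all $i$. This fails with probability at most $2Kde^{-6\iota}\le(2KdT)^{-5}$. The total gap is at most $\sum_{t,i}2|x_{i,t}^\top w_i|$, whose $L^2$ norm is at most $2KT$. By Cauchy–Schwarz, the failure event contributes at most 1 to $\bar{\mathcal R}$. So some admissible realization of the contexts and coefficients has regret at least $\bar{\mathcal R}-1$. □

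Theorems 1 and 2 identify $\mathcal R_T^*$ with $\Psi_d$. They also show that, beyond the burn-in terms, advance knowledge of the networks improves the worst-case regret by at most a polylogarithmic factor.

## 6. PRACTICAL ISSUES

We now simplify (1) for common kinds of network. Call a contest *fair* if its overcharge is zero. Let $\Gamma$ be the supremum of $F$ over plans that use only fair contests.

### 6.1 Dynamic network

Let $M_t$ be the largest total price $\sum_ic_i$ of a fair contest in round $t$. Call round $t$ *symmetric* if the permutations of the arms that preserve both $N_t$ and $O_t$ act transitively.

LEMMA 4. *For every network sequence,*

$$d^{1/3}\Gamma\le\Psi_d\le2d^{1/3}\Gamma+\sqrt{d\Delta KT},\qquad\Gamma\le\Big(\sum_t\sqrt{KM_t}\Big)^{2/3}.$$

*The last inequality is an equality if every round is symmetric.*

PROOF. The first inequality is immediate. For the second, split the prices of each contest as $c=c'+c''$, where $c'$ is the restriction to the arms observed by some $s$ with $\mathrm{gap}^\mu_t(s)\le\rho$.

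The prices $c''/2$ are fair, so $c''$ contributes at most $2^{1/3}\Gamma$ to $F$. The entries of $c'$ are at most $2\rho$, so $\sum_iu_i\sqrt{c'_i}\le\sqrt{4\Delta\rho}$. By concavity, $c'$ contributes at most $(4\Delta KTB)^{1/3}$ to $F$. Now use the inequality $(XB)^{1/3}-B\le\sqrt X/2$ with $X=4d\Delta KT$.

For a fair plan, $\sum_iU_i\le\sum_t\sqrt{M_t}$ and $F\le K^{1/3}(\sum_iU_i)^{2/3}$. In the symmetric case, take in each round a fair contest of total price $M_t$, with $u$ the unit vector proportional to $\sqrt c$. Apply a uniformly random symmetry to it. Both inequalities then become equalities. □

### 6.2 Static network

Suppose that $N_t$ and $O_t$ do not depend on $t$. Let $\mathcal P$ be the convex hull of the price vectors of fair contests, and put

$$\Phi=\max_{z\in\mathcal P}\sum_i\sqrt{z_i}.$$

For each pair $(a,b)$, the fair pairs $(\mu,c)$ form a polytope with $O(K)$ constraints. So $\Phi$ is the value of a concave program of polynomial size.

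LEMMA 5. *For a static network, $\Gamma=(T\Phi)^{2/3}$.*

PROOF. For a fair plan, let $z_i$ and $\bar u_i$ be the time averages of $\mathbb Ec_{i,t}$ and $\mathbb Eu_{i,t}^2$. Then $U_i\le T\sqrt{\bar u_iz_i}$ and $\sum_i\bar u_i\le1$. Hölder's inequality gives $F\le(T\Phi)^{2/3}$.

Conversely, suppose that $\Phi>0$ is attained at $z=\mathbb Ec$ for a random fair contest. Ignore the coordinates with $z_i=0$. First-order optimality gives $\sum_ic_i/\sqrt{z_i}\le\Phi$ almost surely, so the weights $u_i=(c_i/(\Phi\sqrt{z_i}))^{1/2}$ are admissible. Using this contest in every round gives $U_i=Tz_i^{3/4}\Phi^{-1/2}$ and $F=(T\Phi)^{2/3}$. □

If $\Phi\ge1$ and $d\ge2$, it follows that

$$\mathcal R_T^*=\tilde\Theta\big((d\Phi^2)^{1/3}T^{2/3}\big)\tag{9}$$

once $T$ exceeds a fixed polynomial in $K$ and $d$. If $\Phi=0$, the regret is $\tilde O(\sqrt{d\Delta KT}+dK\Delta^2)$. On a symmetric network, $\Phi^2=KM$.

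### 6.3 Neighborhoods with only the selected arm observed

Let $N_t(s)$ be the closed neighborhood of $s$ in an undirected graph $G_t$, and let $O_t(s)=\{s\}$. Fairness now means that $c_i\le\mathrm{gap}^\mu_t(i)$ for all $i$. An *open triad* is an induced path on three vertices. Let $o_t$ be the number of open triads in $G_t$.

THEOREM 3. *(a) A static graph has $\Phi=0$ if it is a disjoint union of cliques, and $\Phi\ge1$ otherwise.*

*(b) If every $G_t$ is vertex-transitive with closed neighborhoods of size at most $K/4$, then*

$$\Big(\sum_t\sqrt{2o_t}\Big)^{2/3}\le\Gamma\le\Big(\sum_t\sqrt{8o_t}\Big)^{2/3}.$$

PROOF. Any two arms $a,b$ are both optimal for $\mu^{ab}=\mathbf 1_{N(a)}+\mathbf 1_{N(b)}-\mathbf 1$, and

$$\mathrm{gap}^{\mu^{ab}}(s)=|(N(a)\cap N(b))\setminus N(s)|+|N(s)\setminus(N(a)\cup N(b))|.\tag{10}$$

(a) In a union of cliques, every $i\in N(a)\triangle N(b)$ has the same neighborhood as $a$ or as $b$. Its gap in the contest is zero, and so is its fair price. Any other graph has an open triad $a,b,i$ with center $b$. Then $i\in N(b)\setminus N(a)$ and $a\in(N(a)\cap N(b))\setminus N(i)$. By (10), the price $c_i=1$ is fair.

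(b) By Lemma 4, it suffices to show that $2o\le KM\le8o$ for one graph. Counting open triads from an endpoint gives

$$\sum_{i\in N(a)}|N(i)\setminus N(a)|=2o/K\quad\text{for every }a.$$

If $a$ is optimal for $\mu$, then $\mathrm{gap}^\mu(i)\le|N(i)\triangle N(a)|=2|N(i)\setminus N(a)|$, by regularity. Summing over $N(a)$, and likewise over $N(b)$, gives $M\le8o/K$.

For the lower bound, draw $a,b$ independently and uniformly. Price each arm of $N(a)\triangle N(b)$ at its gap (10). For $i\in N(a)$ and $j\in N(i)\setminus N(a)$, the probability that $N(b)$ misses both $i$ and $j$ is at least $1/2$. So the expected total price on $N(a)\setminus N(b)$ is at least $o/K$. The same holds on $N(b)\setminus N(a)$. □

## 7. ILLUSTRATIVE EXAMPLES

The following examples are computed analytically.

**Every invoked payoff observed.** If $O_t=N_t$, the total price of a contest is at most $c(N_t(a))+c(N_t(b))\le2\rho$. As in Lemma 4, $F\le(2KTB)^{1/3}$, so $\Psi_d\le\sqrt{dKT}$. This agrees with the known $\sqrt{KT}$ scaling for semi-bandits with independent noise [19].

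**One hub or two.** Suppose that only the selected arm is observed. In a single star, the center lies in every neighborhood and is never priced. Any tie between distinct arms involves a leaf, so every leaf has gap at most 2 and $\Phi\le\sqrt2K$. Applying (10) to the center and a leaf gives $\Phi\ge K-2$.

Now take two disjoint stars with $n\ge2$ leaves each. The vector $\mu=\mathbf 1$ ties the centers and gives every leaf gap $n-1$. Hence $2n\sqrt{n-1}\le\Phi\le K\sqrt{2K}$, so $\Phi^2=\Theta(K^3)$. Both graphs have $\Theta(K^2)$ open triads. Without symmetry, therefore, the triad count does not determine the regret.

**A cascade traced part of the way.** On a ring with $K\ge8r_1+2$, let $N(s)$ and $O(s)$ be the balls of radii $r_1>r_0\ge0$. Put $n=r_1-r_0$.

If $a$ is optimal, then $N(a)$ is covered by $O(a)$ and the observed sets of $2\lceil n/(2r_0+1)\rceil$ arms within distance $n$ of $a$. Each of these arms has gap at most $2n$. So $M\le8n\lceil n/(2r_0+1)\rceil$.

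Conversely, use (10) with $a,b$ as far apart as possible, and consider the outermost $k=\lceil n/2\rceil$ arms on one side of $N(a)$. Any arm that observes one of them has gap at least $k$. It is therefore fair to price each at $k/\min(k,2r_0+1)$. The two bounds give

$$\Phi^2=\Theta\Big(\frac{Kr_1(r_1-r_0)}{r_0+1}\Big).$$

Missing only the last step of the cascade already raises the regret to $\tilde\Theta((dK)^{1/3}T^{2/3})$.

**Feedback graphs.** Let $N(s)=\{s\}$ and let $O$ be arbitrary. An arm $a$ is weakly observable [2] if $a\notin O(a)\cup O(b)$ for some $b\ne a$. Suppose that there are $m\ge1$ such arms.

A fair contest prices at most two arms, each weakly observable and each at price at most 2. Conversely, taking $\mu=1$ on $\{a,b\}$ and $\mu=-1$ elsewhere makes the price $c_a=2$ fair. So $2m\le\Phi^2\le4m$, and (9) gives $\tilde\Theta((dm)^{1/3}T^{2/3})$. With a separate context for each arm, the number of weakly observable arms replaces the weak domination number.

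## 8. CONCLUSION AND FUTURE WORK

We separated the arms that pay from the arms that report in the networked bandit problem. The quantity (1) gives the minimax regret on every network sequence, up to logarithmic factors and a burn-in term, and one online algorithm attains it. When only the selected user reports, a single open triad in a static network changes the exponent of the horizon from $1/2$ to $2/3$.

Several questions remain. Our lower bound needs $d\ge2$ and a separate context for each user. The regret may be smaller when all users share one context or when the mean payoffs must be nonnegative. We have not optimized the logarithms or the burn-in terms, and we have not treated networks that react to past payoffs.
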